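# Universal Caching with Download Costs: Two Tight Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal caching policy of Joshi and Sinha rests on two facts. Markov prefetchers of high order match every finite-state prefetcher, and the best Markov prefetcher can be learned efficiently. Both facts were proved for free downloads, and paid downloads were left open. We show that both fail when a download costs $D>0$, and we determine by how much.

For a cache of size $C\ge2$, a library of $N\ge 2C+2$ files and $S\ge\max\{4,(C+1)\lceil2D\rceil\}$, the worst-case long-run gap per request between order-$k$ Markov prefetchers and $S$-state prefetchers is
$$\Theta\Big(\frac{\min\{1,D\}}{C}+\min\Big\{1,\sqrt{\tfrac{(1+DC)\ln S}{k}}\Big\}\Big).$$
As $k\to\infty$, the worst-case cost ratio over all cache sizes is exactly two.

Next, fix a rational $D>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time policy has regret $cT/\sqrt C+\mathrm{poly}(N)\,T^{1-\delta}$ over $T$ rounds against second-order Markov prefetchers, where $c>0$ is an absolute constant and $\delta>0$ is arbitrary. We give a near-linear-time policy that attains such a bound with a larger constant. The lower bound comes from discrepancy theory, and the policy from a new online rounding scheme.

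## I. Introduction and Related Work

We study the caching problem of [1] when fetching a file has a price. A library $[N]$ of equal-sized files is served by a cache with room for $C<N$ of them. In round $t$, a policy holds a set $y_t$ of exactly $C$ files, sees the request $x_t$, and then chooses $y_{t+1}$. The requests are arbitrary but fixed in advance. The first cache is free, and round $t$ costs
$$c_t=\mathbf 1\{x_t\notin y_t\}+D\,|y_{t+1}\setminus y_t|. \tag{1}$$
The model of [1] is the case $D=0$. We write $B=1+DC$, so that $c_t\le B$. A cache that never changes costs at most $T$ over $T$ rounds. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Definition 1 (Finite-state and Markov prefetchers [2], [3]).** A *finite-state machine* (FSM) has an initial state and updates its state by a rule $s_{t+1}=g(s_t,x_t)$. A *finite-state prefetcher* (FSP) is an FSM together with a table $f$, and it holds $y_t=f(s_t)$. It is a *Markov prefetcher of order $k$* if $s_t=(x_{t-k},\dots,x_{t-1})$, where $x_t=1$ for $t\le0$.

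Randomizing $f$ afresh in each round does not help. Drawing each $f(s)$ once, independently, preserves the expected misses and the expected downloads between distinct states, and it removes the downloads on self-loops. We therefore take tables to be deterministic.

For a sequence $x^T$, let $\tilde K_S$ be the least cost of an FSP with at most $S$ states, and let $\tilde M_k$ be the least cost of an order-$k$ Markov prefetcher. Both are chosen in hindsight. The *regret* of a policy against a class is its expected cost minus the least cost in the class, maximized over $x^T$.

For $D=0$, the paper [1] proceeds in two steps. It first proves
$$\tilde M_k-\tilde K_S\le T\sqrt{\frac{\ln S}{2(k+1)}}. \tag{2}$$
It then runs the SAGE policy in each state of a given FSM and obtains $O(\sqrt T)$ regret against the best table, with a factor polynomial in the size of the instance. Its conclusion asks about download costs. We find the limit of each step in that setting.

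For a static benchmark, download costs are no obstacle to efficient sublinear regret [4], [5]. For finite-state benchmarks, the closest work is that of Merhav, Ordentlich, Seroussi and Weinberger [6] on general losses with memory. They show that structural properties of the memoryless case break down, and they obtain sublinear regret by exponential weighting. They do not give the sharp gaps or the computational limits proved here. Without switching costs, Sharan et al. [7] prove lower bounds on context length for hidden Markov sources, as well as computational lower bounds under average-case assumptions. Our computational barrier uses a worst-case assumption, appears at order two, and is absent when $D=0$.

Several of our tools are borrowed:

- Lemma 1 is the "shrinking dartboard" argument [8], [9].
- Lemma 2 adapts the patching idea of Berger et al. [10] to circulations.
- The parsing in Theorem 1 uses minimizers [11], with periodic stretches treated separately as in [12].
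- The amplification in Theorem 3 follows Charikar, Newman and Nikolov [13].

## II. Characterization of Markov Prefetchers

A Markov prefetcher responds periodically to periodic requests. With free downloads this is harmless. The following example shows that it is harmful for every $D>0$.

**Example 1.** Let $C\ge2$ and $r=\lceil2D\rceil$. Repeat the word $1^r2^r\cdots(C+1)^r$, of length $p=(C+1)r$.

After $k$ rounds, the cache of an order-$k$ Markov prefetcher is $p$-periodic. If it is constant, it misses at least $r\ge2D$ requests per period. Otherwise it makes at least two downloads per period. Its long-run cost per round is therefore at least $2D/((C+1)r)$, whatever the value of $k$.

Now consider an FSP that holds all of the files $1,\dots,C+1$ except one, $h$. It counts requests for $h-1$, with indices taken cyclically. After the $r$th such request it replaces $h-1$ by $h$. This FSP has $(C+1)r$ states, never misses, and downloads once every $Cr$ rounds. The ratio of the two costs is at least
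$$\frac{2C}{C+1}.$$

Even FIFO exhibits the effect. If its queue, oldest first, is $h-1,h-2,\dots,h+1$, it pays $1+D$ once every $Cr$ rounds. For large $C$ and $D$, it thus beats Markov prefetchers of every order by a factor close to two.

The next result shows that no sequence gives a larger ratio.

**Theorem 1.** *Let $D\ge0$, $S\ge1$ and $1\le k\le T$, and put $\Lambda=BT\ln(2S)/k$. For every request sequence,*
$$\tilde M_k\le\tilde K_S+\min\Big\{\tilde K_S,\ \frac{\min\{1,D\}}{C+1}\,T\Big\}+O\Big(\sqrt{\Lambda\tilde K_S}+\Lambda\Big).$$

The proof is in Appendix C. Letting $T\to\infty$ and then $k\to\infty$ gives a ratio of at most two. By Example 1, no smaller constant works for all $C$.

The additive form of the bound is also tight. Define
$$\Gamma(k,S)=\limsup_{T\to\infty}\ \max_{x^T}\ \frac{\tilde M_k-\tilde K_S}{T}.$$

**Theorem 2.** *Let $D>0$, $C\ge2$, $N\ge2C+2$, $k\ge1$ and $S\ge\max\{4,(C+1)\lceil2D\rceil\}$. Then*
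$$\Gamma(k,S)=\Theta\Big(\frac{\min\{1,D\}}{C}+\min\Big\{1,\sqrt{\frac{B\ln S}{k}}\Big\}\Big).$$

The proof is in Appendix D. Compared with (2), download costs multiply the required order by $B$ and add a gap that no order removes.

## III. Competing with a Given Finite-State Machine

We now fix an FSM with $S$ states and compete with its best table. Given unlimited time, we may apply Lemma 1 of Appendix A to all $\binom NC^S$ tables. This gives regret
$$O\big(\sqrt{BSCT\ln N}+BSC\ln N\big).$$
The barrier in this section is therefore purely computational.

### A. A Lower Bound for Efficient Policies

SAGE is efficient because hits depend only on the marginal probability that each file is cached. Downloads also depend on which files are cached together, and this dependence can encode a hard problem.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix a rational $D>0$ and constants $\alpha,\delta>0$. Suppose that a randomized policy runs in time polynomial in $N$ and $T$, and that for all $N,C,T$ its regret against second-order Markov prefetchers is at most*
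$$\frac{cT}{\sqrt C}+N^\alpha T^{1-\delta}.$$
*Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The proof is in Appendix E. In the hard instances, the cache must be ready for any of many possible demand patterns. Being ready for all of them amounts to a set-system colouring of discrepancy zero. An efficient policy incurs discrepancy $\Omega(\sqrt C)$, and so pays $\Omega(D\sqrt C)$ extra every $O(DC)$ rounds.

### B. A Matching Policy

Let $\mathcal Y=\{y\in[0,1]^N:\|y\|_1=C\}$. We extend (1) to fractional caches as
$$1-y_{t,x_t}+D\|(y_{t+1}-y_t)_+\|_1.$$

*a) Learning a fractional table.* For $F\in\mathcal Y^S$, let
$$\ell_t(F)=1-F(s_t)_{x_t}+D\|(F(s_{t+1})-F(s_t))_+\|_1.$$
This function is convex and is known once $x_t$ has been seen. Its subgradients have Euclidean norm at most $G=1+D\sqrt{2N}$, and $\mathcal Y^S$ has diameter at most $\sqrt{2SC}$.

Projected gradient descent with step size $\eta=\sqrt{2SC}/(G\sqrt T)$ produces tables $F_t$ whose regret for these losses is at most $G\sqrt{2SCT}$ [14]. Put $y_t=F_t(s_t)$. Since $\|F_{t+1}-F_t\|_2\le\eta G$, updating the table adds at most $D\sqrt N\eta G$ to the cost of a round. If $K^*$ is the cost of the best table, the fractional cost is therefore at most
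$$K^*+2G\sqrt{2SCT}. \tag{3}$$

*b) Rounding.* The standard online rounding may double the downloads [15]. Independent per-file thresholds, used for caching in [16], preserve the downloads but respect the capacity only on average. Leaving slack to absorb the overflow loses a factor $1-O(\sqrt{\ln C/C})$, as in the allocation of reusable resources [17]. Algorithm 1 enforces the capacity and avoids the logarithm.

> **Algorithm 1: Rounding with epochs**
>
> Draw independent uniform $U_i,V_i\in[0,1]$ once for each file. Set $\theta=1$ and $\mu=0$. In round $t$:
>
> 1. If $t\ge2$, add $\|y_t-y_{t-1}\|_1$ to $\mu$. If now $\mu>C$, start a new epoch by setting $\mu=0$ and $\theta=1$.
> 2. Let $R_t=\{i:U_i\le y_{t,i}\}$.
> 3. If $|R_t|\ge C$, replace $\theta$ by the minimum of $\theta$ and the $C$th smallest of the values $V_i$, $i\in R_t$.
> 4. Output $Y_t=\{i\in R_t:V_i\le\theta\}$.

**Proposition 1.** *Let $\varepsilon=\min\{1,30/\sqrt C\}$. For every fixed sequence $(y_t)$ in $\mathcal Y$, we have $|Y_t|\le C$ almost surely, $\Pr(i\in Y_t)\ge(1-\varepsilon)y_{t,i}$, and*
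$$\mathbb E\sum_t|Y_{t+1}\setminus Y_t|\le(1+2\varepsilon)\sum_t\|(y_{t+1}-y_t)_+\|_1.$$

The proof is in Appendix F. The physical cache contains $Y_t$ and keeps old files in its spare slots, which causes no extra downloads. Rounding thus adds at most $\varepsilon T$ plus $2\varepsilon$ times the fractional cost. Combining this with (3) and $K^*\le T$ gives the following.

**Theorem 4.** *For every $D\ge0$, every known horizon $T$ and every given FSM with $S$ states, the above policy has regret at most*
$$\frac{90\,T}{\sqrt C}+9\big(1+D\sqrt{2N}\big)\sqrt{SCT}$$
*against the best table. It uses $O(N\log N)$ arithmetic operations per round.*

The operation count holds because each round changes at most two rows of the table, and projection onto $\mathcal Y$ can be done by sorting. Taking $S=N^2$ shows that the term $T/\sqrt C$ in Theorem 3 has the right order.

## IV. A Universal Caching Policy

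Apply Theorem 4 to the Markov machine of order $k=\lfloor\frac12\log_NT\rfloor$. Combining it with Theorem 1 and $\tilde M_k\le T$ yields one efficient policy for all FSPs.

**Corollary 1.** *For a known horizon $T\ge N^2$, and simultaneously for all $S$, this policy's regret against $S$-state FSPs is*
$$O\Big(\frac T{\sqrt C}+T\sqrt{\frac{B\ln(2S)\ln N}{\ln T}}+(1+D\sqrt N)\sqrt C\,T^{3/4}\Big).$$

Theorem 3 concerns polynomial horizons. It does not rule out removing the first term over exponentially long ones.

## V. Conclusion

Both steps of the approach in [1] meet a barrier when downloads are charged. Restricting attention to Markov prefetchers costs up to a factor of two. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, learning them efficiently costs $\Theta(1/\sqrt C)$ per request. The computational barrier is absent at order zero and present at order two. Order one remains open.

## References

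[1] A. Joshi and A. Sinha, "Universal caching," arXiv:2205.04860, 2022.

[2] M. Feder, N. Merhav and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, 1992.

[3] P. Krishnan and J. S. Vitter, "Optimal prediction for prefetching in the worst case," *SIAM J. Comput.*, 1998.

[4] S. Mukhopadhyay and A. Sinha, "Online caching with optimal switching regret," *ISIT*, 2021.

[5] T. Si Salem, G. Neglia and S. Ioannidis, "No-regret caching via online mirror descent," *ICC*, 2021.

[6] N. Merhav, E. Ordentlich, G. Seroussi and M. J. Weinberger, "On sequential strategies for loss functions with memory," *IEEE Trans. Inf. Theory*, 2002.

[7] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," *STOC*, 2018.

[8] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, 2000.

[9] S. Geulen, B. Vöcking and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

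[10] A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer, "Budgeted matching and budgeted matroid intersection via the gasoline puzzle," *Math. Program.*, 2011.

[11] S. Schleimer, D. Wilkerson and A. Aiken, "Winnowing: local algorithms for document fingerprinting," *SIGMOD*, 2003.

[12] D. Kempa and T. Kociumaka, "String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure," *STOC*, 2019.

[13] M. Charikar, A. Newman and A. Nikolov, "Tight hardness results for minimizing discrepancy," *SODA*, 2011.

[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[15] A. Blum, C. Burch and A. Kalai, "Finely-competitive paging," *FOCS*, 1999.

[16] D. Carra and G. Neglia, "An online gradient-based caching policy with logarithmic complexity and regret guarantees," arXiv preprint, 2024.

[17] Y. Feng, R. Niazadeh and A. Saberi, "Near-optimal Bayesian online assortment of reusable resources," *EC*, 2022.

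[18] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, 2004.

[19] D. A. Spielman and P. Zhang, "Hardness results for Weaver's discrepancy problem," *APPROX*, 2022.

## Appendix: Proofs

### A. Following Experts with Download Costs

**Lemma 1.** *Given $n$ deterministic online policies whose least cost is $K^*$, and given $0<\eta\le1/2$, there is a randomized online policy with expected cost at most $(1+3\eta)K^*+2B(\ln n)/\eta$.*

*Proof.* Let $c_{t,i}$ be the cost of policy $i$ in round $t$. Put $w_{1,i}=1$ and $w_{t+1,i}=w_{t,i}(1-\eta c_{t,i}/B)$. Start by following a uniformly random policy $I_1$. After round $t$, keep $I_t$ with probability $w_{t+1,I_t}/w_{t,I_t}$. Otherwise redraw in proportion to $w_{t+1}$.

By induction, $I_t$ is distributed in proportion to $w_t$. Let $\bar c_t=\mathbb E\,c_{t,I_t}$. A redraw has probability $\eta\bar c_t/B$ and adds at most $B$ to the cost. The expected total is therefore at most $(1+\eta)\sum_t\bar c_t$.

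The total weight is multiplied by $1-\eta\bar c_t/B$ in round $t$. Comparing it with the weight of the best policy, and using $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$, gives
$$\sum_t\bar c_t\le B(\ln n)/\eta+(1+\eta)K^*.\qquad\blacksquare$$

### B. Periodic Requests

Let $x_1,\dots,x_p$ be indexed cyclically. Let $\kappa$ be the least cost per period of a $p$-periodic sequence of caches. Let $\kappa^*$ be the same minimum over fractional caches.

**Lemma 2.** *Either $\kappa=\kappa^*$, or all of the following hold:*
$$\kappa\le\kappa^*+D,\qquad\kappa^*\ge D,\qquad p\ge(C+1)\max\{1,D\}.$$

*Proof.* Let file $i$ be requested $n_i$ times per period. For a fractional schedule, let $m_i$ and $M_i$ be the minimum and maximum of $y_{t,i}$ over $t$. File $i$ contributes at least
$$n_i(1-M_i)+D(M_i-m_i)\ge\min\{n_i,D\}(1-m_i)$$
to the cost. Since $\sum_im_i\le C$, the value $\kappa^*$ is at least the sum of the $N-C$ smallest numbers $\min\{n_i,D\}$.

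If at most $C$ files have $n_i>D$, this sum is the cost of the best constant cache, and $\kappa=\kappa^*$. Otherwise at least $C+1$ files have $n_i>D$, which gives the last two inequalities. It remains to prove the first.

*The network.* Take nodes $(t,i)$ and hubs $h_t$, for $t\in\mathbb Z_p$ and $i\in[N]$. There are three kinds of arcs, all of capacity one:

- a storage arc $(t,i)\to(t+1,i)$ of cost $-\mathbf 1\{x_t=i\}$;
- a download arc $h_t\to(t,i)$ of cost $D$;
- an eviction arc $(t,i)\to h_t$ of cost $0$.

In a circulation, the total flow on the storage arcs of round $t$ is independent of $t$. Call it the *load*. The least cost of a circulation of load $C$ is $\kappa^*-p$.

The circulation polytope has $0/1$ vertices, and adjacent vertices differ by a signed simple cycle. After we impose one linear equation on the load, some optimum is a vertex of this polytope or lies inside one of its edges. In the first case, $\kappa=\kappa^*$.

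In the second case, the optimum is $\varphi+(w'/w)Z$. Here $\varphi$ and $\varphi+Z$ are $0/1$ circulations, $Z$ is a signed simple cycle of load $w$, the load of $\varphi$ is $C-w'$, and $0<w'<w$ are integers.

*Patching.* Traverse $Z$ repeatedly as a walk that is infinite in both directions. Track a height that rises by one on a storage arc traversed forwards and falls by one on a storage arc traversed backwards. One traversal of $Z$ raises the height by $wp$.

Cut the walk at its first visit to each height. Any $wp$ consecutive pieces make up exactly one traversal. By averaging, some $w'p$ consecutive pieces form a path $P$ with
$$\mathrm{cost}(P)\le(w'/w)\,\mathrm{cost}(Z).$$

The path $P$ is part of one traversal, so $\varphi+P$ is $0/1$-valued. It rises by $w'p$, so it adds exactly $w'$ to the storage flow of every round. The storage arcs of $\varphi+P$ therefore define a periodic sequence of caches of size $C$.

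Flow conservation fails only by one unit at each end of $P$. The surplus at its end can be evicted for free, and the deficit at its start needs at most one download. Hence $\kappa\le\kappa^*+D$. $\blacksquare$

### C. Proof of Theorem 1

The claim is trivial for $k<5$, so let $\tau=\lfloor k/5\rfloor\ge1$. Fix an optimal $S$-state FSP, which we call the comparator. We construct a random order-$k$ table whose expected cost satisfies the bound.

*Runs.* Let $u_t=x_{t-3\tau}\cdots x_{t-1}$. Call round $t$ *periodic* if $u_t$ has a period of at most $\tau$. A *run* is a maximal interval of periodic rounds.

We use the Fine–Wilf theorem: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. If two periodic rounds are at distance at most $\tau$, their windows overlap in at least $2\tau$ letters. The windows therefore have the same least period, and so does their union. Thus each run has a single least period, and there are at most $T/\tau+1$ runs.

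*Segments.* Give each nonperiodic word of length $3\tau$ an independent uniform label in $(0,1)$. Give periodic words the label $0$. Let $a(t)$ be the last $s\in(t-\tau,t]$ at which the label of $u_s$ is smallest.

A *segment* is a maximal interval of nonperiodic rounds on which $a(t)$ is constant. It has at most $\tau$ rounds. Given the labels, the start of the current segment is determined by the last $5\tau\le k$ requests.

To count segments, consider a nonperiodic round $t$.

- Suppose $[t-\tau,t]$ contains no periodic round. Its $\tau+1$ windows are then distinct, since a repetition would give a short period. A segment starts at $t$ only if the smallest label occurs at an endpoint, which has probability $2/(\tau+1)$.
- Otherwise, let $s$ be the last periodic round before $t$. A segment starts at $t$ only if $t=s+1$ or $t=s+\tau$. This happens at most twice per run.

The expected number of runs and segments is therefore $O(T/k)$. We charge $B$ separately for the last round of each.

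*Cost on segments.* At the start of a segment, restart the policy of Lemma 1. Its $S$ experts are the comparator started from each of its states. Use the same random seed in all segments, chosen independently of the labels. The cache is then a function of the seed, the labels and the last $k$ requests.

One expert coincides with the comparator. If the comparator pays $K$ on the segment, our expected cost is at most $(1+3\eta)K+2B(\ln S)/\eta+B$.

*Cost on runs.* For every primitive cyclic word of length at most $\tau$, fix a periodic schedule attaining $\kappa$. In a run of least period $p$, the last $p$ requests determine both the cyclic word and the phase. Hold the cache that the schedule prescribes.

Apart from its last round, the run consists of $j$ full periods and fewer than $p$ further rounds. On the further rounds, our cost exceeds the comparator's by at most $2DC$. Otherwise, splicing its caches into the periodic schedule would improve that schedule.

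Let the comparator pay $K$ on the $j$ full periods. Close its schedule into a cycle at a cost of at most $DC$, and average over the periods. By convexity,
$$j\kappa^*\le K+DC.$$
Our cost on these periods is $j\kappa$. By Lemma 2, the excess $j(\kappa-\kappa^*)$ is at most both
$$K+DC\qquad\text{and}\qquad jp\,\frac{\min\{1,D\}}{C+1}.$$

*Total.* Summing over runs and segments bounds the expected cost by
$$\tilde K_S+\min\Big\{\tilde K_S,\frac{\min\{1,D\}}{C+1}T\Big\}+3\eta\tilde K_S+O(\Lambda/\eta).$$
Take $\eta=\min\{1/2,\sqrt{\Lambda/\tilde K_S}\}$, and fix labels and a seed that do at least as well as the average. $\blacksquare$

### D. Proof of Theorem 2

The upper bound follows from Theorem 1 and $\tilde K_S,\tilde M_k\le T$. Example 1 gives
$$\Gamma(k,S)\ge\frac{(C-1)D}{C(C+1)\lceil2D\rceil}=\Omega\Big(\frac{\min\{1,D\}}C\Big).$$
It remains to prove the lower bound that depends on $k$. Put
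$$m=\lfloor\log_2S\rfloor-1,\quad \ell=1+\lfloor DC\rfloor,\quad n=\max\Big\{2^{12},\Big\lceil\frac k{m\ell}\Big\rceil\Big\},\quad\epsilon=\frac1{8\sqrt n}.$$

*The requests.* Take disjoint sets $A_0,A_1$ of $C$ files and two further marker files. Let $z_1,z_2,\dots$ be independent fair bits.

Stage $j$ begins with the marker that encodes $z_{j+m}$ and continues with $n$ phases. Each phase independently picks $\beta=z_j$ with probability $\frac12+\epsilon$, and $\beta=1-z_j$ otherwise. It then makes $\ell$ independent uniform requests from $A_\beta$.

*The FSP.* An FSP with $2^{m+1}\le S$ states remembers the last $m+1$ markers and holds $A_{z_j}$ during the phases of stage $j>m$. Define *reward* as hits minus download costs. Its expected reward per stage is at least $n\ell(\frac12+\epsilon)-DC$.

*Markov prefetchers.* Fix an order-$k$ table, and let $Y$ be its cache in the first round of a phase. A download within the phase costs $D$ and gains at most $(\ell-1)/C\le D$ expected hits. The expected reward in the phase is therefore at most $\ell\,\mathbb E|Y\cap A_\beta|/C$.

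The marker for $z_j$ lies more than $mn\ell\ge k$ rounds back. Hence $Y$ depends on $z_j$ only through at most $n$ earlier values of $\beta$. Each such value contributes relative entropy at most $16\epsilon^2$ between the cases $z_j=0$ and $z_j=1$. By Pinsker's inequality, the two laws of $Y$ have total variation distance at most $\sqrt{8n\epsilon^2}<1/2$. It follows that
$$\mathbb E|Y\cap A_\beta|/C\le\tfrac12+\tfrac\epsilon2.$$

Allow the table a hit on the marker as well. Since $B\le2\ell$ and $\sqrt n\ge64$, the FSP's expected advantage per stage is at least
$$\frac{n\ell\epsilon}2-B\ge\frac{\ell\sqrt n}{32}.$$
A stage has at most $2n\ell$ rounds. There are finitely many tables, so the law of large numbers applies to all of them at once. Thus
$$\Gamma(k,S)\ge\frac1{64\sqrt n}=\Omega\big(\min\{1,\sqrt{B\ln S/k}\}\big).\qquad\blacksquare$$

### E. Proof of Theorem 3

We use the hardness of bounded-occurrence 2-2 set splitting [18], as stated in [13], [19]. There are constants $\Delta$ and $\gamma>0$ for which the following problem is NP-hard. The input is a family of four-element subsets of $[n]$, in which each element lies in at least one and at most $\Delta$ sets. The task is to distinguish two cases:

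- **Yes:** some $\zeta\in\{\pm1\}^n$ sums to zero on every set.
- **No:** every $\zeta\in\{\pm1\}^n$ has a nonzero sum on at least a $\gamma$ fraction of the sets.

By taking disjoint copies, we may assume that $n$ is large.

*Step 1: A family of demand sets.* Put $C=n$ and $X=[n]\times\{1,2\}$. Greedily divide the input sets into $\chi=4\Delta$ classes, each consisting of pairwise disjoint sets.

Each class defines a partition of $X$. Its blocks are $Q\times\{1\}$ and $Q\times\{2\}$ for each set $Q$ in the class, together with $\{i\}\times\{1,2\}$ for each uncovered $i$.

Choose a class uniformly. Give its blocks $P$ unbiased four-wise independent signs $\sigma_P$, from a sample space of polynomial size. Let $A$ be the union of the blocks with positive sign. Then $|A|$ is even, and $A$ takes polynomially many values.

In the Yes case, let $y^*$ contain $(i,1)$ if $\zeta_i=1$ and $(i,2)$ otherwise. Then $|y^*|=C$, and $y^*$ contains half of every block. Hence
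$$|y^*\cap A|=|A|/2\quad\text{for every }A. \tag{4}$$

In the No case, we claim that every set $Y$ of $C$ files satisfies
$$\mathbb E\big(|A|/2-|Y\cap A|\big)_+\ge c_1\sqrt C, \tag{5}$$
where $c_1>0$ is an absolute constant.

To see this, let $z$ be $1$ on $Y\cap X$ and $-1$ on the rest of $X$. Write $z(P)$ for its sum over $P$, and put $W=\sum_P\sigma_Pz(P)$. Since $z(X)\le0$,
$$|A|/2-|Y\cap A|=-z(A)/2=-(z(X)+W)/4\ge-W/4.$$
As $\mathbb EW=0$, the left side of (5) is at least $\mathbb E|W|/8$.

There are at least $n/4$ input sets. Applying the No condition to $z$ on $[n]\times\{1\}$, some class has at least $\gamma n/(4\chi)$ blocks with $|z(P)|\ge2$. Conditionally on that class,
$$\mathbb EW^2\ge\gamma n/\chi,\qquad\mathbb EW^4\le3(\mathbb EW^2)^2.$$
Hölder's inequality then gives $\mathbb E|W|\ge\sqrt{\gamma n/(3\chi)}$ for this class. The class has probability $1/\chi$, which proves (5).

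*Step 2: The requests.* The library consists of $X$, a set $H$ of $C$ further files, and disjoint pools of marker files. There is one pool of $C^2$ markers for $X$ and one for each possible value of $A$. Thus $N$ is polynomial in $C$.

For each such set $A$, including $X$, fix $H_A\subseteq H$ of size $C-|A|/2$. Let $p_A$ give probability $1/(2C)$ to each file of $A$ and $1/C$ to each file of $H_A$. These probabilities sum to one.

Put $\ell=\lceil4DC\rceil$ and $b=\ell/(2C)\ge2D$. An *$A$-phase* consists of $\ell$ pairs of requests. Each pair is a uniform marker from the pool of $A$, followed by an independent sample from $p_A$.

Cycle $j$ consists of an $X$-phase followed by an $A_j$-phase, where the $A_j$ are independent copies of $A$. We use $J$ cycles, so $T=4\ell J$. As before, reward means hits minus download costs, which is $T$ minus the cost. Writing $a=|A|/2$, define
$$v(A)=bC+(2b-2D)(C-a)+ba.$$

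*Step 3: The Yes case.* The latest marker is always among the last two requests. A second-order prefetcher can therefore hold $y^*$ initially and after a marker for $X$, and hold $H_A\cup(y^*\cap A)$ after a marker for $A$.

By (4), the latter cache has size $C$. The expected hits in the two phases are $bC$ and $2b(C-a)+ba$. Each of the two changes of cache takes $C-a$ downloads. The expected reward is thus at least $J\,\mathbb Ev(A)$.

*Step 4: The No case.* Consider any policy. It hits each marker with probability at most $1/C$.

Among the caches that it holds in the nonmarker rounds of a phase, choose the first with the largest hit probability. Call these caches $Y_j$ for the $X$-phase and $Z_j$ for the $A_j$-phase. The set $Y_j$ is independent of $A_j$. Put
$$e_j=C-|Y_j\cap X|,\qquad h_j=|Z_j\cap H_{A_j}|,\qquad g_j=|Z_j\cap A_j|.$$
The expected number of nonmarker hits in cycle $j$ is at most $\mathbb E[b(C-e_j)+2bh_j+bg_j]$. The downloads between successive chosen caches number at least
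$$|Z_j\setminus Y_j|\ge h_j-e_j+(g_j-|Y_j\cap A_j|)_+,$$
$$|Y_{j+1}\setminus Z_j|\ge h_j-e_{j+1}.$$
The second inequality holds because $Y_{j+1}$ contains $C-e_{j+1}$ files of $X$, whereas $Z_j$ contains at most $C-h_j$.

Each $e_j$ occurs at most twice in these bounds, and $b\ge2D$, so the terms in $e_j$ can be dropped. The missing final transition accounts for at most $DC$. The expected reward is therefore at most
$$\frac TC+DC+\sum_j\mathbb E\Big[bC+(2b-2D)h_j+bg_j-D\big(g_j-|Y_j\cap A_j|\big)_+\Big].$$

Let $a_j=|A_j|/2$. We have $h_j\le C-a_j$ and $g_j+h_j\le C$. The bracket is nondecreasing in $g_j$ with slope at most $b$, and it has slope $2b-2D\ge b$ in $h_j$. It is therefore maximized at $h_j=C-a_j$ and $g_j=a_j$, where it equals
$$v(A_j)-D\big(a_j-|Y_j\cap A_j|\big)_+.$$
By (5), the expected reward is at most
$$J\,\mathbb Ev(A)-c_1JD\sqrt C+T/C+DC.$$

*Step 5: The reduction.* For large $C$ we have $\ell\le5DC$, so $JD\sqrt C\ge T/(20\sqrt C)$. Set $c=c_1/80$, and take $T$ to be a sufficiently large polynomial in $C$.

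In the Yes case, the policy of the theorem has expected reward at least $J\,\mathbb Ev(A)-2cT/\sqrt C$. In the No case, it has expected reward at most $J\,\mathbb Ev(A)-3cT/\sqrt C$.

The number $\mathbb Ev(A)$ is computable in polynomial time, and rewards lie in $[-BT,T]$. Polynomially many independent simulations therefore distinguish the two cases with bounded error. $\blacksquare$

### F. Proof of Proposition 1

Step 3 of the algorithm ensures $|Y_t|\le C$. Call file $i$ *banned* when $V_i>\theta$. Equivalently, in some round $t'$ so far in the current epoch, at least $C$ files $j\in R_{t'}$ had $V_j<V_i$. This event is independent of $U_i$. We first show that its probability is at most $\varepsilon$.

*A maximal inequality.* The epochs are deterministic. Interpolate the fractional caches of one epoch linearly. This gives a path $y(s)$ in $\mathcal Y$ of $\ell_1$-length at most $C$. Parametrize it by arc length on $[0,C]$, keeping it constant after its end.

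Condition on $V_i=v$, and define
$$\xi_j(s)=\mathbf 1\{U_j\le y_j(s),\ V_j<v\},\qquad Z(s)=\sum_{j\ne i}\big(\xi_j(s)-\mathbb E\xi_j(s)\big).$$
The sum of the means is at most $vC$. A ban therefore implies $\sup_sZ(s)\ge(1-v)C$.

Consider a sum of independent centred variables, each bounded by one in absolute value, with total variance at most $\lambda$, where $\lambda\ge1$. Its fourth moment is at most $\lambda+3\lambda^2$, so its $L^4$ norm is at most $\sqrt{2\lambda}$. This applies to the following three sums:

- $Z(0)$, with $\lambda=C$;
- the increment of $Z$ over an interval of length $\lambda$;
- $Q_I-\mathbb EQ_I$, where $I$ is an interval of length $\lambda$ and $Q_I$ counts the $\xi_j$ that are not constant on $I$.

For the last two, the probability that $\xi_j$ changes is at most the variation of $y_j$ on the interval. These variations sum to at most $\lambda$.

Let $L=\lfloor\log_2C\rfloor$. For $l\le L$, the largest absolute increment of $Z$ over the $2^l$ dyadic intervals of level $l$ has $L^4$ norm at most
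$$2^{l/4}\sqrt{2C2^{-l}}=\sqrt{2C}\,2^{-l/4}.$$
Each left endpoint at level $L$ is reached from $0$ using at most one interval from each level $1,\dots,L$.

An interval $I$ of level $L$ has length less than two. Inside it, $Z$ differs from its value at the left endpoint by at most
$$Q_I+\mathbb EQ_I\le|Q_I-\mathbb EQ_I|+4.$$
The maximum of $|Q_I-\mathbb EQ_I|$ over these intervals has $L^4$ norm at most $\sqrt{2C}$. Consequently,
$$\Big\|\sup_s|Z(s)|\Big\|_4\le\sqrt{2C}\Big(2+\sum_{l\ge1}2^{-l/4}\Big)+4\le15\sqrt C.$$
Markov's inequality for the square now gives
$$\Pr(i\text{ is banned})\le\int_0^1\min\Big\{1,\frac{225}{(1-v)^2C}\Big\}\,dv\le\varepsilon.$$
By independence from $U_i$, we obtain $\Pr(i\in Y_t)\ge(1-\varepsilon)y_{t,i}$.

*Downloads.* Put $M=\sum_t\|(y_{t+1}-y_t)_+\|_1$. Bans are lifted only when an epoch changes. A file that enters $Y_{t+1}$ therefore either enters $R_{t+1}$, or is a banned member of $R_t$ at a change of epoch.

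Entries of the first kind number $M$ in expectation. Each change of epoch contributes at most $\varepsilon C$ expected entries of the second kind. The total $\ell_1$ movement is $2M$, and each change of epoch consumes more than $C$ of it. There are thus at most $2M/C$ changes, and the expected number of downloads is at most $(1+2\varepsilon)M$. $\blacksquare$
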